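# The Round Complexity of Optimization over Generative Priors under Coarse Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Gollapudi, Kumar and Munagala showed that *coarse learnability* allows sampling from $p_T(s)\propto\mathcal L(s)e^{-Td(s)}$, for a cost $d\in[0,D]$, with polynomially many evaluations of $d$. Their algorithm, ALDrIFT, alternates between evaluating samples and fitting a model $TD$ times. We determine how far this loop can be shortened.

With $r$ rounds of evaluations, the optimal number of queries is $e^{TD/r^2}$, up to factors polynomial in $TD$. We also find the exact exponent when the prior's coverage of the target is bounded. In particular, a polynomial budget needs $\Theta(\sqrt{TD/\log TD})$ rounds. The lower bound holds for every algorithm, even if the learner is known in advance and has no tail error. Both bounds come from a criterion that depends only on the distribution of the cost under the prior.

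The number of fits admits no such saving. With a black-box learner and a polynomial budget, $\Omega(TD/\log TD)$ fits are necessary, so ALDrIFT is within a logarithmic factor of optimal in this respect. One algorithm attains the optimal order of rounds and of fits together.

## 1 Introduction

Model-based optimization (MBO) repeatedly draws candidates from a generative model, scores them, and fits a new model. The candidates in one iteration can be scored in parallel, but each iteration waits for the previous one. When scoring is a laboratory experiment, or fitting means fine-tuning a large model, the number of iterations can dominate the running time. This paper asks how many are necessary.

### 1.1 Rounds and Fits in MBO with a Generative Prior

We work in the framework of Awasthi et al. [1]. Given a prior $\mathcal L$ and a value oracle for $d:S\to[0,D]$, the goal is to sample from $p_T$, where $p_\tau\propto\mathcal L e^{-\tau d}$. Write $H=TD$. Coarse learnability says that a model fitted to polynomially many samples of $p_\tau$ dominates $p_\tau$ up to a polynomial factor, outside a set of exponentially small mass. Under this assumption ALDrIFT uses $\mathrm{poly}(H)$ queries, about $H$ rounds and about $H$ fits. At the other extreme, rejection sampling from the prior uses one round and $O(e^H)$ queries.

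**The Exact Trade-off.** Suppose $p_T\le e^q\mathcal L$, where $0<q\le H$. This always holds with $q=H$. We show that the $r$-round query complexity is $e^{\Phi_r(q,H)}$ up to $\mathrm{poly}(H)$ factors, where

$$
\Phi_r(q,H)=\min_{0\le\theta\le1}\ \frac{(1-\theta^r)\,q+\theta^rH}{r\,(1+\theta+\dots+\theta^{r-1})}. \tag{1}
$$

For one round, $\Phi_1=q$, which is the familiar price of coverage. With no coverage assumption, $\Phi_r(H,H)=H/r^2$. Thus a second round already reduces the number of queries to its fourth root.

**Ladders.** The obstacle to using few rounds is a nested sequence of sublevel sets of $d$, each still very rare at a temperature where the previous one has become visible. We call such a sequence a *ladder*. If there is no ladder of height $r$, our algorithm finishes in $r$ rounds. Conversely, any finitely supported cost distribution with such a ladder is realized, up to a small perturbation, by a coarsely learnable family that is hard for $r$ rounds.

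**Hiding Information from a Coarse Learner.** The assumption makes lower bounds delicate. It rules out an ordinary hidden chain, because the learner must also cover exponentially rare regions far down the chain. Samples must therefore carry information about all later stages. In our construction, each stage reveals just enough of every later secret to make coverage possible.

**Summary of Contributions.**

- **Exact Exponent:** The $r$-round query complexity is $e^{\Phi_r(q,H)}$ up to polynomial factors (Theorem 1).
- **Parallel Algorithm:** ParIFT attains this bound without being given a cooling schedule (Theorem 3).
- **Lower Bound for Each Cost Distribution:** Every sufficiently steep ladder yields a hard, coarsely learnable family (Theorem 6).
- **Number of Fits:** With $k$ black-box fits, $e^{\Theta(H/(k+1))}$ queries are necessary and sufficient, up to polynomial factors (Theorem 9). The optimal orders of rounds and fits are attainable together (Theorem 10).

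### 1.2 Related Work

**Coarse Learnability and Iterated Fitting.** The assumption, and the use of a fitted model as a Metropolis–Hastings proposal, are due to [1]. Hu and Li [9] and Shu et al. [14] give guarantees for iterated refitting toward tilted targets under other conditions on the fitting error. We know of no earlier lower bound on rounds or fits under coarse learnability.

**Cooling Schedules.** The closest technical precedent is the work of Štefankovič, Vempala and Vigoda [15]. They construct adaptive schedules whose length is roughly the square root of the log-partition function. They also prove that every $B$-Chebyshev schedule for $(1+e^{-\beta})^n$ has length at least $\sqrt{n/(20\ln B)}$. Our square root has the same source as theirs: a costly step must either raise the inverse temperature substantially or lower the energy substantially.

Their lower bound concerns schedules and does not constrain general algorithms. Indeed, their example is the Hamming distance to a point, which $n+1$ nonadaptive queries determine. Given a Gibbs sampler at every temperature, Guo et al. [8] estimate partition ratios in one round, with a number of samples that is optimal over a broad range. In our setting the rounds are spent obtaining the sampler. Ichikawa et al. [11] try several candidate temperatures in parallel with a learned proposal, an idea that our algorithms share.

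**Coverage and Adaptivity.** For a fixed proposal, the role of coverage is studied by Block and Polyanskiy [4] and Huang et al. [10], and the case $r=1$ of our result is a statement of that kind. Chen et al. [5] study how coverage is learned. Golowich, Moitra and Rohatgi [7] prove query bounds for test-time training with a different oracle. Our argument that each round uncovers one level follows the pattern of Nemirovski [13] and Balkanski and Singer [2, 3]. The new ingredient is making this compatible with coarse learnability while losing nothing in the exponent.

## 2 Optimization Framework with Limited Adaptivity

Let $Z_\tau=\mathbb E_{\mathcal L}[e^{-\tau d}]$ and $p_\tau=\mathcal Le^{-\tau d}/Z_\tau$ for $\tau\in[0,T]$. Rescaling $d$ shows that only the product $H=TD$ matters, and we assume $H\ge1$. A model $\mathcal M$ **$(K,\zeta)$-covers** $p$, where $K\ge1$, if

$$\Pr_{s\sim p}[\,p(s)>K\mathcal M(s)\,]\le\zeta.$$

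A learner maps any training set to a model, and a call to the learner is a *fit*. As in [1], the prior and all fitted models can be sampled and their densities evaluated.

**Assumption 1 (Coarse Learnability [1]).** There is $K=\mathrm{poly}(H)$ such that, for all $\zeta,\gamma\in(0,1)$, some $m=\mathrm{poly}(H,1/\gamma,\ln(1/\zeta))$ has the following property. For every $\tau\in[0,T]$ and every distribution $\hat p$, the model fitted to $m$ independent samples of $\hat p$ will $\big(K,\,O(d_{\rm tv}(\hat p,p_\tau))+\zeta\big)$-cover $p_\tau$ with probability at least $1-\gamma$.

Our upper bounds use only the case $\hat p=p_\tau$. Our lower bounds hold under a stronger condition. A learner is **$(K,m_0)$-strong** if, for all $\tau,\hat p,\gamma$ and $m\ge m_0\ln(2/\gamma)$, the fitted model $(K,\,4d_{\rm tv}(\hat p,p_\tau))$-covers $p_\tau$ with probability at least $1-\gamma$. On exact samples, such a model covers every point.

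An *$r$-round algorithm* is a randomized procedure that submits $r$ successive batches of queries to $d$, at most $Q$ queries in total, and then outputs a point. Its computation is unrestricted. Its *error* is the total variation distance between the law of its output and $p_T$.

**Theorem 1.** *Let $r$ be an integer with $1\le r\le H$, let $0<q\le H$, and put $\Phi=\Phi_r(q,H)$.*

*(a) Suppose Assumption 1 holds and $p_T\le e^q\mathcal L$. For every $\alpha\in(0,1/2]$, ParIFT attains error at most $\alpha$ with $r$ rounds and $e^{\Phi}\,\mathrm{poly}(H/\alpha)$ queries.*

*(b) There are a finite space, a prior, a family of costs in $[0,D]$ satisfying $p_T\le e^q\mathcal L$, and a single learner that is $(O(r^2),\mathrm{poly}(H))$-strong for all of these costs, with the following property. Every $r$-round algorithm with error at most $1/2$ on the family has*

$$Q\ \ge\ \frac{e^{\Phi}}{400\,r}-1.$$

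*The algorithm may know the prior, the family and the learner.*

The proof is completed in Section 6. Throughout, let $F_\tau(v)=p_\tau(d<v)$. For $\tau\le\tau'$ we have

$$
p_{\tau'}\le e^{(\tau'-\tau)D}p_\tau
\qquad\text{and}\qquad
F_\tau(v)\le F_{\tau'}(v). \tag{2}
$$

The first inequality holds because $d\in[0,D]$, and the second because $p_{\tau'}/p_\tau$ is a nonincreasing function of $d$.

## 3 ParIFT: An Algorithm with Few Rounds

### 3.1 Ladders

Let $\nu$ be the law of $d$ under the prior, and let $\nu_\tau$ be its law under $p_\tau$. Then $\nu$ determines $\nu_\tau$, and hence $F_\tau$.

**Definition 2.** Let $0<\varepsilon<\eta\le\delta\le1$. An **$(\varepsilon,\eta,\delta)$-ladder of height $r$** for $\nu$ consists of temperatures $0=\tau_0\le\dots\le\tau_r=T$ and thresholds $v_1,\dots,v_r$ such that

$$
F_{\tau_{j-1}}(v_j)\le\varepsilon\quad(1\le j\le r),\qquad
F_{\tau_j}(v_j)\ge\eta\quad(1\le j<r),\qquad
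F_T(v_r)\ge\delta .
$$

Since $\varepsilon<\eta$, the temperatures strictly increase and the thresholds strictly decrease. One should think of $1/\varepsilon$ as the query budget, $1/\eta$ as the size of a training set, and $\delta$ as the tolerated error. A set of mass below $\varepsilon$ is not found by sampling, and a set of mass above $\eta$ cannot be omitted from the training data.

### 3.2 The ParIFT Algorithm

An algorithm cannot tell at which temperature an unseen region will become important. ParIFT (*Parallel Iterated Fitting of Targets*) therefore fits at all temperatures in every round and averages the models. A fit to incorrect data only dilutes the average.

We use independent Metropolis–Hastings (IMH). Given a target $p$ and a proposal $\mathcal M$, put $\rho=p/\mathcal M$ and draw $s_0,\dots,s_M$ independently from $\mathcal M$. The chain starts at $s_0$. At step $i$ it moves from its current state $s$ to $s_i$ if $U_i\,\rho(s)\le\rho(s_i)$, where $U_i$ is uniform on $[0,1]$. The normalizing constant of $p$ is not needed, and all queries can be made in one batch.

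> **Algorithm 1: ParIFT.** Input: rounds $r$, training size $m$, chain length $M$.
>
> Let $G=\{iT/\lceil H\rceil:0\le i\le\lceil H\rceil\}$ and $\mathcal M_0=\mathcal L$. For $j=1,\dots,r$:
>
> 1. Draw $m$ independent sequences of $M+1$ proposals from $\mathcal M_{j-1}$. Query $d$ at all of them.
> 2. For each $\tau\in G$, run IMH with target $p_\tau$ on each sequence. Let $S_{j,\tau}$ be the list of the $m$ final states.
> 3. If $j<r$, fit a model to each $S_{j,\tau}$, and let $\mathcal M_j$ be the average of these $|G|$ models.
>
> Return the first element of $S_{r,T}$.

## 4 Ladders and the Round Complexity of ParIFT

**Theorem 3.** *Let $0<\varepsilon<\eta\le\delta\le1/8$, and suppose $\nu$ has no $(\varepsilon,\eta,\delta)$-ladder of height $r$. Suppose that, for every $\tau$, a fit to $m$ exact samples of $p_\tau$ will $(K,\varepsilon\eta)$-cover $p_\tau$ with probability at least $1-\gamma$. Then ParIFT with $M=\lceil 2(K|G|/\varepsilon)\ln(1/\eta)\rceil$ has error at most $\delta+r(\gamma+5m\eta)$.*

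### 4.1 Proof of Theorem 3

The first lemma applies the standard coupling of IMH chains [6, 12] to a proposal with partial coverage.

**Lemma 4.** *If $\mathcal M$ $(C,\zeta)$-covers $p$, then the law of IMH after $M$ steps is within $\zeta+e^{-M(1-\zeta)/C}$ of $p$ in total variation.*

*Proof.* We have $\mathcal M(\rho>C)\le p(\rho>C)\le\zeta$. So we can couple $X_0\sim\mathcal M$ and $Y_0\sim p$ such that $\rho^*=\max\{\rho(X_0),\rho(Y_0)\}\le C$ with probability at least $1-\zeta$. Run both chains with the same proposals and uniform variables. The second chain is stationary.

Consider the first step with $U_i\rho^*\le\rho(s_i)$. Every earlier proposal has weight below $\rho^*$, so both current states have weight at most $\rho^*$. Hence both chains accept at this step and agree from then on. When $\rho^*\le C$, each step independently has this property with probability at least $\mathbb E_{\mathcal M}\min\{1,\rho/C\}\ge(1-\zeta)/C$. ∎

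**Lemma 5.** *Let $\tau\le\tau'$ and $p_\tau(d\le v)\ge\varepsilon$. If $\mathcal M$ $(K,\zeta)$-covers $p_\tau$, then it $\big(K/\varepsilon,\ F_{\tau'}(v)+\zeta/\varepsilon\big)$-covers $p_{\tau'}$.*

*Proof.* We have $Z_{\tau'}/Z_\tau=\mathbb E_{p_\tau}e^{-(\tau'-\tau)d}\ge\varepsilon e^{-(\tau'-\tau)v}$. Therefore $p_{\tau'}\le p_\tau/\varepsilon$ on $\{d\ge v\}$. Within this set, the points with $p_\tau>K\mathcal M$ have $p_{\tau'}$-mass at most $\zeta/\varepsilon$, and all other points satisfy $p_{\tau'}\le(K/\varepsilon)\mathcal M$. ∎

*Proof of Theorem 3.* We first define a deterministic schedule, used only in the analysis. Put $\tau_0=0$. Given $\tau_{j-1}$, let $v_j=\sup\{v:F_{\tau_{j-1}}(v)\le\varepsilon\}$, so that

$$F_{\tau_{j-1}}(v_j)\le\varepsilon\le p_{\tau_{j-1}}(d\le v_j).$$

For $j<r$, let $\tau_j$ be the first grid point with $F_{\tau_j}(v_j)\ge\eta$, or $T$ if there is none. By (2), $\tau_j\ge\tau_{j-1}$ and $F_{\tau_j}(v_j)\le e\eta$. Put $\tau_r=T$.

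We claim that $F_T(v_r)<\delta$. If some $\tau_j$ with $j<r$ was set to $T$ by default, then $\tau_{r-1}=T$ and $F_T(v_r)\le\varepsilon$. Otherwise, $F_T(v_r)\ge\delta$ would complete a ladder of height $r$.

Call $\mathcal M_j$ *good* if it $(K|G|,\varepsilon\eta)$-covers $p_{\tau_j}$. The model $\mathcal M_0$ is good. Condition on a good $\mathcal M_{j-1}$, where $j<r$. By Lemma 5, it $(K|G|/\varepsilon,4\eta)$-covers $p_{\tau_j}$. By Lemma 4, each of the $m$ independent elements of $S_{j,\tau_j}$ has law within $5\eta$ of $p_{\tau_j}$.

This training set can thus be coupled to agree with an exact one, except with probability $5m\eta$. The model fitted to it has weight $1/|G|$ in $\mathcal M_j$. So $\mathcal M_j$ is good except with probability $\gamma+5m\eta$.

Finally, a good $\mathcal M_{r-1}$ will $(K|G|/\varepsilon,\delta+\eta)$-cover $p_T$, and then the output is within $\delta+2\eta$ of $p_T$. Summing the errors proves the theorem. ∎

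## 5 A Lower Bound for Each Cost Distribution

We now prove a converse to Theorem 3, with polynomial losses in the parameters.

**Theorem 6.** *Let $\nu$ be supported on $n$ points of $[0,D]$ and have an $(\varepsilon,\eta,\delta)$-ladder of height $r$, where $\varepsilon\le1/(2n)$. Let $W\ge1$. There are a finite space, a prior, a finite family of costs $d_x$, and one learner such that:*

1. *$d_x=\bar d_x+\xi_x/T$, where under the prior $\bar d_x$ has law $\nu$ and $\xi_x$ is an independent fair bit.*
2. *The learner is $\big(32n^2W/\eta,\ \mathrm{poly}(n,H,1/\eta)\big)$-strong for every $d_x$.*
3. *For uniformly random $x$, an $r$-round algorithm outputs a point with $\bar d_x<v_r$ with probability at most $2n\varepsilon(Q+1)+2/W$. These points have $p_T$-mass at least $\delta$.*

### 5.1 The Construction

**Keys.** Let $U$ be the set of support points of $\nu$ below $v_1$, so $\nu(U)\le\varepsilon$. For $u\in U$, define

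$$\lambda(u)=\max\{j:u<v_j\},\qquad \ell_u=\Big\lfloor\log_2\frac1{n\nu(u)}\Big\rfloor .$$

The secret $x$ consists of one key $x_u\in\{0,1\}^{\ell_u}$ for each $u\in U$.

**Hints.** For $0\le j\le r$, let

$$
\kappa_{j,u}=\Big\lfloor\log_2\max\Big\{1,\ \max_{\tau\le\tau_j}\frac{\nu_\tau(u)}{nW\nu(u)}\Big\}\Big\rfloor .
$$

This is the number of bits of $x_u$ that the learner will use to cover temperatures up to $\tau_j$. It is nondecreasing in $j$ and equals $0$ for $j=0$. It is at most $\ell_u$, and by (2) it is at most $2H$. The definitions give

$$
2^{\kappa_{j,u}}\ge\frac{\nu_\tau(u)}{2nW\nu(u)}\quad\text{for }\tau\le\tau_j, \tag{3}
$$

$$
2^{\kappa_{j,u}-\ell_u}\le\max\Big\{2n\nu(u),\ \frac2W\max_{\tau\le\tau_j}\nu_\tau(u)\Big\}. \tag{4}
$$

Let $I=U\times\{1,\dots,\lceil2H\rceil\}$. The hint $h_j\in\{0,1\}^I$ has, in position $(u,t)$, the $t$-th bit of $x_u$ if $t\le\kappa_{j,u}$, and $0$ otherwise. Thus $h_j$ determines all earlier hints. Put $h_{r+1}=h_r$ and $\kappa_{r+1,u}=\kappa_{r,u}$.

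**The Prior.** A point is a tuple $(\omega,z,i,b)$, whose four entries are independent under $\mathcal L$:

- The *tag* $\omega$ takes each value $(u,y)$, with $u\in U$ and $y\in\{0,1\}^{\ell_u}$, with probability $\nu(u)$. Otherwise it equals a dummy value $\bot$. This is well defined because $2^{\ell_u}\nu(u)\le1/n$.
- The value $z$ has law $\nu$ conditioned on $z\notin U$.
- The position $i\in I$ and the bit $b$ are uniform.

**The Cost.** Let $C_u$ be the set of points with tag $(u,x_u)$. These points have *level* $\lambda(u)$ and $\bar d_x=u$. All remaining points have level $0$ and $\bar d_x=z$. At a point of level $j$, put

$$\xi_x=\mathbf 1[\,b\ne h_{j+1}(i)\,].$$

Since $\mathcal L(C_u)=\nu(u)$ and $b$ is uniform, part 1 of the theorem holds. Consequently,

$$
p_\tau(s)=\mathcal L(s)\cdot\frac{\nu_\tau(\bar d_x(s))}{\nu(\bar d_x(s))}\cdot\frac{2e^{-\tau\xi_x(s)/T}}{1+e^{-\tau/T}}. \tag{5}
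$$

The last factor is at most $2$. Under $p_\tau$, the variable $\bar d_x$ has law $\nu_\tau$, so $p_T(\bar d_x<v_r)\ge\delta$. The position $i$ remains uniform and independent of $(\omega,z)$, while $b$ is biased toward the hint. In the rest of this section, $F_\tau$ refers to $\nu_\tau$.

### 5.2 Verifying Coarse Learnability

Let $f$ be the empirical distribution of the training set. For a set of points $X$, let $\hat h_X(i)$ be the majority value of $b$ among the training points in $X$ with position $i$, breaking ties toward $0$. We identify a tag with the set of points that carry it. The learner uses three kinds of models:

- $\mathcal L^+$ is the prior, with $z$ redrawn uniformly from its support.
- $\mathcal E$ is the prior, with the tag redrawn from $f$.
- $\mathcal G_j[h]$ draws a point from the prior. If its tag is $(u,y)$, it overwrites the first $\kappa_{j,u}$ bits of $y$ with the corresponding bits of $h$.

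The learner returns

$$
\frac14\Big(\mathcal L^++\mathcal E+\mathcal G_1[\hat h_S]+\Big[f(\bot)\mathcal L+\sum_{\omega=(u,y)}f(\omega)\,\mathcal G_{\lambda(u)+1}[\hat h_\omega]\Big]\Big).
$$

This rule does not depend on $x$.

We record what each component covers, using (5), $\mathcal L\le n\mathcal L^+$ and $\nu(U)\le1/2$.

- **(C1)** At level $0$, $p_\tau\le2n\mathcal L^+/(1-\nu(U))\le4n\mathcal L^+$. If $\tau\le1/D$, then $p_\tau\le2en\mathcal L^+$ everywhere.
- **(C2)** On $C_u$ we have $\mathcal E=f(C_u)\mathcal L/\nu(u)$. So $p_\tau\le4\mathcal E$ there whenever $f(C_u)\ge p_\tau(C_u)/2$.
- **(C3)** Suppose $h$ has the first $\kappa_{j,u}$ bits of every key $x_u$ correct. Then $\mathcal G_j[h]=2^{\kappa_{j,u}}\mathcal L$ on $C_u$. By (3), $p_\tau\le4nW\mathcal G_j[h]$ on every $C_u$, for all $\tau\le\tau_j$.

By (C1), it remains to cover the sets $C_u$ when $\tau>1/D$. Let

$$\beta=d_{\rm tv}(\hat p,p_\tau),\qquad \beta_0=\frac{\eta}{13n^2|I|H}.$$

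Consider the events $C_u$, together with the events $X\cap\{i=i_0,\,b=b_0\}$ in which $X$ is $S$ or some $C_u$. There are $O(n|I|)$ of them. By Hoeffding's inequality, $\mathrm{poly}(n,H,1/\eta)\ln(2/\gamma)$ samples make $f$ and $\hat p$ agree to within $\beta_0$ on all these events, with probability at least $1-\gamma$. Assume that they do.

*Case 1: $\beta\ge n\beta_0$.* If (C2) does not apply to $C_u$, then

$$p_\tau(C_u)<2\big(p_\tau(C_u)-f(C_u)\big)\le2\big(p_\tau(C_u)-\hat p(C_u)+\beta_0\big).$$

The sets $C_u$ are disjoint, so the uncovered mass is at most $2\beta+2n\beta_0\le4\beta$.

*Case 2: $\beta<n\beta_0$.* Now $f$ and $p_\tau$ agree to within $2n\beta_0$ on the listed events. Let $X$ be $S$ or some $C_u$, with $p_\tau(X)\ge\eta/n$. Take a position at which the hints of all points of $X$ have the same bit. Within $X$ and at that position, the $p_\tau$-mass of this bit exceeds that of the opposite bit by

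$$
\frac{p_\tau(X)}{|I|}\tanh\frac{\tau}{2T}\ \ge\ \frac{\eta}{3n|I|H}\ >\ 4n\beta_0 .
$$

Here we used $\tau/T\ge1/H$ and $\tanh(y/2)\ge y/3$ on $[0,1]$. So the majority vote is correct at that position.

Choose $j$ with $\tau\in(\tau_{j-1},\tau_j]$. If $j=1$, take $X=S$. All of $h_1,\dots,h_{r+1}$ contain the first $\kappa_{1,u}$ bits of each key, so (C3) applies to $\mathcal G_1[\hat h_S]$.

If $j\ge2$, then $F_\tau(v_{j-1})\ge\eta$ by (2). Hence some $u$ with $\lambda(u)\ge j-1$ has $p_\tau(C_u)\ge\eta/n$. For this $u$ we get $\hat h_{C_u}=h_{\lambda(u)+1}$ and $f(C_u)\ge\eta/(2n)$. So (C3) applies to a component of weight at least $\eta/(8n)$.

In Case 2, every point is therefore covered with ratio at most $32n^2W/\eta$. This proves part 2.

### 5.3 Each Round Uncovers One Level

Let $\mathcal F_j$ be generated by the algorithm's coins, the hint $h_j$, and the keys $x_u$ with $\lambda(u)\le j-1$. For $j\ge1$, let $d^{(j)}$ be the cost obtained by treating every point of level at least $j$ as a point of level $0$. It involves only these keys and the hints $h_1,\dots,h_j$, so it is $\mathcal F_j$-measurable.

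Consider a modified run in which round $j$ is answered by $d^{(j)}$. We may assume that the algorithm respects its budget on all transcripts. In this run, the queries of round $j$ are $\mathcal F_{j-1}$-measurable, and the output is $\mathcal F_r$-measurable. The true run is identical unless, for some $j$, a query in round $j$ of the modified run has level at least $j$.

Let $\lambda(u)\ge j$. Given $\mathcal F_{j-1}$, the last $\ell_u-\kappa_{j-1,u}$ bits of $x_u$ are uniform. Also, $\nu_\tau(u)\le F_{\tau_{j-1}}(v_j)\le\varepsilon$ for all $\tau\le\tau_{j-1}$. By (4), a query in round $j$ with a tag $(u,y)$ has $y=x_u$ with conditional probability at most $2n\varepsilon$. Summing over queries, the two runs differ with probability at most $2n\varepsilon Q$.

Finally, let $\lambda(u)=r$. Given $\mathcal F_r$, the last $\ell_u-\kappa_{r,u}$ bits of $x_u$ are uniform. By (4), the output of the modified run has level $r$ with probability at most $\max\{2n\varepsilon,2/W\}$. This proves part 3, and with it Theorem 6. ∎

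## 6 The Exact Exponent

To prove Theorem 1, it remains to find how small $\varepsilon$ can be in a ladder of height $r$.

### 6.1 The Steepest Ladders

For $a\in(0,\infty)^r$, put

$$A(a)=\sum_{j\le k}\frac{a_j}{a_k},\qquad B(a)=\sum_{j,k}\frac{a_j}{a_k}.$$

**Lemma 7.** *$\displaystyle\Phi_r(q,H)=\max_a\min\{q/A(a),\,H/B(a)\}$.*

*Proof.* For $\theta\in[0,1]$, we claim that

$$
(1-\theta^r)A+\theta^rB=\sum_{j\le k}\frac{a_j}{a_k}+\theta^r\sum_{j>k}\frac{a_j}{a_k}\ \ge\ r\sum_{\ell=0}^{r-1}\theta^\ell. \tag{6}
$$

Fix $\ell$, and take the $r$ terms with $k-j\equiv\ell\pmod r$. Exactly $\ell$ of them have $j>k$, so their product is $\theta^{r\ell}$. By the AM–GM inequality, their sum is at least $r\theta^\ell$. This proves (6). Equality holds when $\theta>0$ and $a_j=\theta^{-j}$.

By (6) and (1), the inequalities $cA\le q$ and $cB\le H$ imply $c\le\Phi_r$.

For the converse, both sides equal $q$ when $r=1$. For $r\ge2$, take $a_j=\theta^{-j}$. If $q/A\ge H/B$ at $\theta=1$, the minimum there is $H/r^2\ge\Phi_r$. Otherwise, note that $A\to r$ and $B\to\infty$ as $\theta\to0$. So at some $\theta$ the quantities $q/A$ and $H/B$ have a common value $c$. By the equality case of (6), the fraction in (1) equals $c$ at this $\theta$. Hence $c\ge\Phi_r$. ∎

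**Lemma 8.** *If $p_T\le e^q\mathcal L$ and there is an $(\varepsilon,\eta,\delta)$-ladder of height $r$, then*

$$\ln\frac{\eta^2}{4\varepsilon}\ \le\ \Phi_r(q,H)\ \le\ \frac H{r^2}.$$

*Proof.* The second inequality is the case $\theta=1$ of (1). For the first, put $c=\ln(\eta^2/(4\varepsilon))$ and assume $c>0$. Shift $d$ and the thresholds so that $d$ has essential infimum $0$. Then $-\ln Z_T\le q$.

Let $a_j=\tau_j-\tau_{j-1}$ and $g_j=\ln(Z_{\tau_{j-1}}/Z_{\tau_j})$, so that $\sum_ja_j=T$ and $\sum_jg_j\le q$. For $0\le j\le r$, choose a quantile $w_j\in[0,D]$ with

$$p_{\tau_j}(d<w_j)\le\eta/2\le p_{\tau_j}(d\le w_j).$$

Since $p_{\tau_j}=e^{g_j-a_jd}\,p_{\tau_{j-1}}$, we have

$$
\frac\eta2\le p_{\tau_j}(w_j\le d<v_j)\le e^{g_j-a_jw_j}\,\varepsilon,
\qquad
1\ge p_{\tau_j}(d\le w_{j-1})\ge e^{g_j-a_jw_{j-1}}\,\frac\eta2 .
$$

The first inequality gives $g_j\ge a_jw_j+c$. The two together give $a_j(w_{j-1}-w_j)\ge c$, and hence $w_j\ge\sum_{k>j}c/a_k$. Therefore

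$$q\ge\sum_{j=1}^r(a_jw_j+c)\ge cA(a),\qquad H\ge w_0\sum_{j=1}^ra_j\ge cB(a).$$

Lemma 7 now gives $c\le\Phi_r$. ∎

### 6.2 Proof of Theorem 1

**Part (a).** Apply Assumption 1 with $\gamma=\alpha/(4r)$ and $\zeta=e^{-C_0H/\alpha}$, where $C_0$ is a constant. This gives $m=\mathrm{poly}(C_0H/\alpha)$. Put

$$\eta=\delta=\frac{\alpha}{10rm},\qquad\varepsilon=\frac{\eta^2e^{-\Phi}}5 .$$

Since $\ln(1/(\varepsilon\eta))\le H+O(\ln(C_0H/\alpha))$, we have $\zeta\le\varepsilon\eta$ once $C_0$ is large. By Lemma 8, there is no $(\varepsilon,\eta,\delta)$-ladder of height $r$. Theorem 3 bounds the error by $\alpha/10+\alpha/4+\alpha/2<\alpha$. The number of queries is $rm(M+1)=e^\Phi\,\mathrm{poly}(H/\alpha)$.

**Part (b).** We may assume $e^\Phi>400r$, since otherwise the bound is trivial. Put $c=\Phi-1$. Take a maximizer $a$ in Lemma 7, scaled so that $\sum_ja_j=T$. Define

$$\tau_j=\sum_{k\le j}a_k,\qquad \Delta_j=\frac c{a_j},\qquad u_j=\sum_{k>j}\Delta_k,\qquad v_j=u_{j-1}.$$

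Let $\nu$ be the distribution on $u_0>\dots>u_r=0$ determined by $\nu(u_k)=10e^{-\tau_k\Delta_k}\nu(u_{k-1})$. Then

$$\nu_\tau(u_k)=10\,e^{(\tau-\tau_k)\Delta_k}\,\nu_\tau(u_{k-1}).$$

At $\tau=\tau_{j-1}$, the multiplier is at most $10e^{-c}$ for all $k\ge j$. Summing over these $k$ gives $F_{\tau_{j-1}}(v_j)\le10e^{-c}$. At $\tau=\tau_j$, the multiplier is at least $10$ for all $k\le j$. Summing gives $1-F_{\tau_j}(v_j)\le1/10$.

So $\nu$ has a $(10e^{-c},0.9,0.9)$-ladder of height $r$. With $n=r+1\le2r$, we have $10e^{-c}\le1/(2n)$. Apply Theorem 6 with $W=20$. Its learner is $(O(r^2),\mathrm{poly}(H))$-strong.

The costs lie in $[0,D]$, because $Tu_0+1=cB(a)+1\le\Phi B(a)\le H$. For coverage, note that $\sum_k\tau_k\Delta_k=cA(a)\le q$ and $\nu(u_0)\ge1/2$. The ratio $\nu_T/\nu$ is largest at $u_r$, so (5) gives

$$\frac{p_T}{\mathcal L}\le\frac2{\nu(u_r)}\le4\cdot10^{-r}e^{q}\le e^q.$$

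An algorithm with error at most $1/2$ outputs a point of level $r$ with probability at least $0.4$. By Theorem 6,

$$0.4\le4r\cdot10e^{1-\Phi}(Q+1)+0.1,$$

which gives $Q+1\ge e^\Phi/(400r)$. ∎

**Remarks.** In the hard family, the points of level $r$ are exactly those of cost at most $1/T$, and the minimum cost is $0$. So part (b) also holds for optimization, namely for finding a $1/T$-optimal point with probability $0.4$.

The guarantee in [1] has exponentially small error on an event of high probability. One extra round gives this form here: fit a model to $S_{r,T}$ and apply Lemma 4 to it.

Finally, put $L=\ln(eH/q)$. Then

$$\Phi_r(q,H)=\Theta\Big(\frac qr\min\Big\{1,\frac Lr\Big\}\Big).$$

For the upper bound, take $\theta=0$ or $\theta=e^{-L/r}$ in (1). For the lower bound, the fraction in (1) is at least $(1-\theta)q/r+\theta^rH/r^2$. The first term suffices when $\theta\le e^{-L/(2r)}$, and the second suffices otherwise. Thus the exponent falls like $1/r$ for the first $L$ rounds, and like $1/r^2$ afterwards.

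## 7 The Number of Fits

ParIFT fits many models in each round. We now count fits, treating the learner as a black box that is part of the instance. This models a pretrained network whose response to fine-tuning is not known in advance. The guarantee of [1] and our upper bounds hold in this model. A lower bound on fits requires such a model, since an algorithm could simulate a known learner.

### 7.1 A Lower Bound on Fits

**Theorem 9.** *Let $0\le k<J\le H$ be integers. There is a family of instances, each with an $(O(J),O(H^2))$-strong learner, with the following property. Every algorithm that uses at most $k$ fits and any number of rounds, and has error at most $1-(k+\frac12)/J$, satisfies*

$$Q\ge\frac{e^{H/J}}{200J}-1.$$

Taking $J=2k+1$ shows that error $1/2$ with polynomially many queries requires $k=\Omega(H/\log H)$. Taking $J=k+1$ gives the exponent $H/(k+1)$ for error $1/(2k+2)$. This exponent is optimal: by (2), Lemma 4 and the coupling in Section 4.1, annealing in $k+1$ equal steps with a fit between consecutive steps attains it.

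*Proof.* Assume $e^{H/J}>200J$, and put $N=\lfloor e^{H/J}/(24J)\rfloor$. The space consists of two points $0$ and $1$, and $J$ blocks of $N$ points each. The unnormalized prior weight is $1$ at each of $0$ and $1$, and $e^{-(i-1)H/J}/N$ at each point of block $i$.

The secret is a uniformly random block point $s^*$. Let $j$ be its block. Set $d(s^*)=0$, $d(0)=D-1/T$, and $d=D$ elsewhere. In the unnormalized weights of $p_\tau$, only two weights change. The point $0$ has weight $e^{\tau/T}$, and $s^*$ has weight $e^{\tau D-(j-1)H/J}/N$. The total weight outside $s^*$ lies in $[2,6]$. In particular, $p_T(s^*)\ge1-1/(4J)$.

Let $\mathcal U$ give mass $1/(J+2)$ to $0$, to $1$ and to each block, uniformly within blocks. Given the empirical distribution $f$, the learner returns

$$
\tfrac13(\mathcal U+f+\mathbf 1_{s^*})\quad\text{if }\ \ln\frac{f(0)}{f(1)}\in\Big[\frac{j-1}J,\frac jJ\Big),
\qquad\text{and}\qquad \tfrac13(2\,\mathcal U+f)\quad\text{otherwise.}
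$$

*Learnability.* Take $K=9(J+2)$. The component $\mathcal U$ covers every point other than $s^*$. Put $z=p_\tau(s^*)$, $\beta=d_{\rm tv}(\hat p,p_\tau)$ and $\beta_0=1/(100H)$. With $O(H^2\ln(2/\gamma))$ samples, $f$ and $\hat p$ agree to within $\beta_0$ at $0$, $1$ and $s^*$, with probability at least $1-\gamma$.

If $z\ge2(\beta+\beta_0)$, then $f(s^*)\ge z/2$, so $s^*$ is covered. If $z<2(\beta+\beta_0)$ and $\beta\ge\beta_0$, then $z\le4\beta$, which is permitted. It remains to treat $\beta<\beta_0$ and $z<4\beta_0$.

In that case $\tau D<jH/J-1$, since otherwise $s^*$ has weight at least $24J/e>6$. If $\tau D\le(j-1)H/J+1$, then $z\le e/N$, and $\mathcal U$ covers $s^*$. Otherwise $\tau/T$ lies in the learner's interval, at distance more than $1/H$ from its ends. Both $p_\tau(0)$ and $p_\tau(1)$ are at least $1/7$, and $f$ estimates them to within $2\beta_0$. Hence

$$\Big|\ln\frac{f(0)}{f(1)}-\frac\tau T\Big|\le56\beta_0<\frac1H,$$

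and the learner gives $s^*$ mass at least $1/3$.

*Hardness.* Run the algorithm with every block point reported to cost $D$, and every fit answered by $(2\,\mathcal U+f)/3$. This run is independent of $s^*$. The true run agrees with it unless it queries $s^*$ or one of its fits falls in the $j$-th interval. The $J$ intervals are disjoint, so the true output equals $s^*$ with probability at most $k/J+(Q+1)/(JN)$. The error bound requires this probability to be at least $(k+\frac14)/J$. Thus $Q+1\ge N/4\ge e^{H/J}/(200J)$. ∎

### 7.2 Attaining Both Bounds

**Theorem 10.** *Under Assumption 1, for every integer $1\le R\le H$ and every $\alpha\in(0,1/2]$, error $\alpha$ is attainable with at most $4R+1$ rounds, $2R^2$ fits and $e^{3H/R^2}\mathrm{poly}(H/\alpha)$ queries.*

For large $H$, the choice $R=\lceil\sqrt{H/\ln H}\rceil$ gives a polynomial budget. It matches the lower bounds on rounds and fits up to constant factors.

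*Proof.* Use the grid of multiples of $T/R^2$, and put $\Lambda=e^{H/R^2}$. Apply Assumption 1 with $\gamma=\alpha/(20R^2)$ and $\zeta=e^{-C_0H/\alpha}$. Set

$$
\eta_+=\frac\gamma m,\quad
n_2=\Big\lceil\frac{\Lambda}{\eta_+}\ln\frac1\gamma\Big\rceil,\quad
\eta=\frac\gamma{n_2},\quad
\varepsilon=\frac{\eta^2}{4\Lambda},\quad
n_1=\Big\lceil\frac1\varepsilon\ln\frac1\gamma\Big\rceil,\quad
\varepsilon_-=\frac\gamma{n_1}.
$$

Then $n_2\le n_1\le1/\varepsilon_-\le\Lambda^3\mathrm{poly}(H/\alpha)$. As in Section 6.2, a large constant $C_0$ ensures $\zeta\le\varepsilon_-\eta_+$.

Call a model *valid for $\tau$* if it $(K,\zeta)$-covers $p_\tau$. A *short* chain has length $\lceil2K\ln(1/\zeta)\rceil$, and a *long* chain has length $\lceil2(K/\varepsilon_-)\ln(1/\eta_+)\rceil$. By Lemma 4, the outputs of up to $n_1$ short chains with a valid proposal are jointly within $\gamma$ of exact samples.

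The algorithm keeps a pair $(\tau,\mathcal M)$, initially $(0,\mathcal L)$. Its *window* is the next $R$ grid points, or all remaining ones if there are fewer. A phase has two rounds, and every chain uses fresh randomness.

1. With proposal $\mathcal M$, run $n_1$ short chains for $p_\tau$, and let $v$ be the least cost among their outputs. For each $\sigma$ in the window, also run $m$ long chains for $p_\sigma$ and fit a model $\mathcal M_\sigma$ to their outputs.
2. For each such $\sigma$, run $n_2$ short chains for $p_\sigma$ with proposal $\mathcal M_\sigma$. *Flag* $\sigma$ if some output costs less than $v$. Move to $(\sigma,\mathcal M_\sigma)$ for the first flagged $\sigma$, or for the last point of the window if none is flagged.

On reaching $T$, the algorithm outputs the result of one more short chain.

Suppose $\mathcal M$ is valid for $\tau$. The minimum $v$ of $n_1$ exact samples has $F_\tau(v)>\varepsilon$ with probability at most $(1-\varepsilon)^{n_1}$. It has $p_\tau(d\le v)<\varepsilon_-$ with probability at most $n_1\varepsilon_-$. So, except with probability $3\gamma$,

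$$F_\tau(v)\le\varepsilon\qquad\text{and}\qquad p_\tau(d\le v)\ge\varepsilon_-.$$

Condition on such a $v$, and call $\sigma$ *safe* if $F_\sigma(v)\le\eta_+$. For safe $\sigma$, Lemmas 4 and 5 place each training point within $3\eta_+$ of $p_\sigma$. Hence $\mathcal M_\sigma$ is valid, except with probability $4\gamma$. Except with a further probability $2\gamma$, such a $\sigma$ is flagged if $F_\sigma(v)\ge\eta_+/\Lambda$, and is not flagged if $F_\sigma(v)<\eta$.

Assume that none of these failures occurs. By (2), the first point of the window is safe, since $\Lambda\varepsilon\le\eta_+$. Also by (2), the successor of a safe unflagged point is safe. So the selected $\sigma$ is safe and its model is valid. If it is flagged, then $F_\tau(v)\le\varepsilon$ and $F_\sigma(v)\ge\eta$.

By (2), any $t$ flagged phases give an $(\varepsilon,\eta,\eta)$-ladder of height $t$: use their thresholds and selected temperatures, with the last temperature replaced by $T$. Lemma 8 gives $H/R^2\le H/t^2$, so $t\le R$. An unflagged phase advances $R$ grid points or reaches $T$, so there are at most $R$ of those.

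We may therefore stop the algorithm after $2R$ phases. This gives the stated numbers of rounds, fits and queries. The error is at most $2R(3+6R)\gamma+\gamma\le\alpha$. ∎

## 8 Conclusion

Under coarse learnability and a polynomial query budget, the $TD$ iterations of ALDrIFT can be compressed to $\Theta(\sqrt{TD/\log TD})$ rounds and no further. Its number of fits can be reduced only by a logarithmic factor.

We have not optimized the polynomial factors, and Theorem 10 determines the joint trade-off between rounds and fits only up to a constant in the exponent. Our hard instances are built for the purpose, so they show what the assumption alone can guarantee. It would be interesting to know whether learners used in practice extrapolate well enough to climb several rungs of a ladder in one round.

## References

[1] P. Awasthi, S. Gollapudi, R. Kumar and K. Munagala. Sample-efficient optimization over generative priors via coarse learnability. arXiv:2503.06917, 2025.

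[2] E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

[3] E. Balkanski and Y. Singer. Parallelization does not accelerate convex optimization: Adaptivity lower bounds for non-smooth convex minimization. Preprint, 2018.

[4] A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.

[5] F. Chen, A. Huang, N. Golowich, S. Malladi, A. Block, J. T. Ash, A. Krishnamurthy and D. J. Foster. The coverage principle: How pre-training enables post-training. arXiv:2510.15020, 2025.

[6] J. N. Corcoran and R. L. Tweedie. Perfect sampling from independent Metropolis–Hastings chains. *Journal of Statistical Planning and Inference*, 2002.

[7] N. Golowich, A. Moitra and D. Rohatgi. The power of test-time training for approximate sampling. arXiv:2606.11437, 2026.

[8] H. Guo, H. Liu, X. Yang, Y. Yin and Y. Zhang. Optimal simulated annealing for partition function estimation. arXiv:2609.20337, 2026.

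[9] Y. Hu and N. Li. Solving parameterized black-box optimization with generative models. arXiv:2609.22752, 2026.

[10] A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy and D. J. Foster. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. *ICML*, 2025.

[11] Y. Ichikawa, A. Nakagawa, H. Masayuki and Y. Umeda. Toward unlimited self-learning MCMC with parallel adaptive annealing. arXiv:2211.14024, 2022.

[12] J. S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, 1996.

[13] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

[14] Y. Shu, C. Wei, H. Lin, S. Qiu and H. Xiong. Reference-sampled Boltzmann projection for KL-regularized RLVR: Target-matched weighted SFT, finite one-shot gaps, and policy mirror descent. arXiv:2605.02469, 2026.

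[15] D. Štefankovič, S. Vempala and E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *Journal of the ACM*, 2009.
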